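# Gaussian Noise Is Nearly Least Favorable: A Correct-then-Denoise Transfer Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising is best understood under white Gaussian noise, but real noise usually has an unknown law and dependent coordinates. We ask whether every guarantee for Gaussian noise remains achievable in that setting. There are two obstacles: i) noise of unknown law cannot be made Gaussian by adding more noise, and ii) entropy arguments lose constants and do not track the risk at individual signals. We address both by correcting the observation before passing it to a Gaussian denoiser, following the design of the AC-DC denoiser of Shrestha and Fu. This gives two transfer theorems, valid in every dimension. First, for any estimator under Gaussian noise of level $4\sigma$, one estimator has at most twice its risk at every signal and under every $\sigma$-sub-Gaussian noise. Second, for noise dominated in convex order by $\mathcal N(0,\sigma^2I)$, a transfer from Gaussian level $\tau$ is possible if and only if $\tau>\sigma$. The best factor lies between $1+\sigma^2/(\tau^2-\sigma^2)$ and $1+8\sigma^2/(\tau^2-\sigma^2)$, and the lower value is asymptotically exact as $\tau\downarrow\sigma$.

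## 1 Introduction

Estimating $x\in\mathbb R^d$ from $y=x+W$ under squared error underlies nonparametric regression, matrix and network estimation, and image restoration. The theory is most complete when $W$ is white Gaussian noise (Johnstone, 2019), and diffusion models are trained to remove exactly this noise. In applications, $W$ may be correlated, heteroscedastic or discrete, and its law may vary with $x$.

Gaussian noise is often regarded as the hardest case. Under a variance constraint this is true for Gaussian signals and false in general (Shamai & Verdú, 1992; Ernst et al., 2022). For sub-Gaussian noise, risk bounds are usually proved again for each new estimator and signal class. We consider the general question behind this practice.

> If a risk function is achievable under white Gaussian noise, is it achievable, up to dimension-free constants, under every sub-Gaussian noise of unknown law? What must be paid in noise level and in risk?

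**Challenges.** A Gaussian estimator may rely on features of the noise, such as its exact energy in a subspace, that other noises lack. Adding noise cannot restore these features when the law is unknown. Moreover, the usual distribution-free bounds involve an entropy or a prior mass. These quantities can far exceed the Gaussian risk: a large, well-separated code has high entropy and almost no risk.

**Contributions.** Shrestha & Fu (2026) met a similar mismatch in plug-and-play ADMM, whose iterates carry non-Gaussian errors. Their denoiser injects Gaussian noise (auto-correction, AC), moves the input using the score (directional correction, DC), and then applies Tweedie's formula. They study convergence of the resulting iteration. We use their three-stage design to answer the question above.

▶ *A Corrected Denoiser for Unknown Noise*: We replace the Langevin stage by a strongly convex correction. For every prior with finite variance, the resulting denoiser needs only the score at one noise level. It matches the Gaussian Bayes risk, up to an explicit factor, under all convex-dominated noises (Theorem 1).

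▶ *Transfer of Every Risk Function*: We extend the comparison to arbitrary estimators, at all signals simultaneously. For convex-dominated noise we find the exact threshold in noise level, and the excess factor to within a constant (Theorem 2). For sub-Gaussian noise we give explicit bounds in expectation and in deviation (Theorem 3).

**Notation.** Symbols are collected in Appendix A.1.

## 2 Background

**Gaussian Denoising.** Let $Z\sim\mathcal N(0,I_d)$ and $\tau>0$. The Gaussian risk function of a possibly randomized estimator $g$ is
$$R_g(x)=\mathbb E\|g(x+\tau Z)-x\|^2\in[0,\infty].$$
For a prior $\mu$ with finite second moment, let $\mathrm{mmse}(\mu,\tau)=\inf_g\int R_g\,d\mu$.

**Noise Classes.** We use two classes of laws on $\mathbb R^d$.

▶ *Sub-Gaussian noise*: $W\in\mathcal S(\sigma)$ if $\mathbb E e^{\langle u,W\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.

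▶ *Convex-dominated noise*: $W\in\mathcal C(\sigma)$ if $W$ is integrable and $\mathbb E\psi(W)\le\mathbb E\psi(\sigma Z)$ for every convex $\psi:\mathbb R^d\to\mathbb R$.

Both conditions force $\mathbb EW=0$, and $\mathcal C(\sigma)\subset\mathcal S(\sigma)$. Neither requires independent coordinates. By Jensen's inequality, $\mathcal C(\sigma)$ contains $\mathcal N(0,\Sigma)$ whenever $0\preceq\Sigma\preceq\sigma^2I$. Our bounds take the supremum over $W$ separately at each $x$, so the noise law may depend on the signal.

**Challenges: Unknown Covariance.** If $W\sim\mathcal N(0,\Sigma)$ with $\Sigma$ known, adding $\mathcal N(0,\sigma^2I-\Sigma)$ transfers every Gaussian guarantee at no cost. Theorem 2(b) shows that this fails badly when $\Sigma$ is unknown, even if it is diagonal. At the same noise level, no finite factor suffices.

## 3 Proposed Approach

**Preliminaries on Tweedie Denoisers.** For a probability measure $Q$ on $\mathbb R^d$ and $t>0$, let
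$$\varphi(y)=t\log\int\exp\Big(\frac{\langle c,y\rangle-\|c\|^2/2}{t}\Big)\,dQ(c).$$
This function is smooth and convex. Its gradient $D=\nabla\varphi$ is the posterior mean for the prior $Q$ and noise variance $t$. Tweedie's formula reads $D(y)=y+t\,s(y)$, where $s$ is the score of $Q*\mathcal N(0,tI)$.

**Proposed Approach: The Corrected Denoiser.** Fix an injection level $\gamma\ge0$ and a gain $\kappa>1$. Put $\bar\varphi(w)=\mathbb E\varphi(w+\gamma Z)$, and define
$$w(y)=\arg\min_w\Big\{\tfrac12\|w-\kappa y\|^2+(\kappa-1)\bar\varphi(w)\Big\},\qquad f(y)=\nabla\bar\varphi(w(y)).\tag{1}$$
Equivalently, $f(y)$ is the unique solution of
$$f(y)=\mathbb E\,D\big(\kappa y-(\kappa-1)f(y)+\gamma Z\big).\tag{2}$$

**Algorithm 1** (Computing $f(y)$). Set $x_0=y$. For $j=0,\dots,J-1$, with independent $Z_j\sim\mathcal N(0,I)$:

1. **AC:** $z_j\leftarrow y+\gamma Z_j$.
2. **DC:** $w_j\leftarrow z_j+(\kappa-1)(y-x_j)$.
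3. **Denoising:** $x_{j+1}\leftarrow\big(jx_j+D(w_j)\big)/(j+1)$.

Equation (2) is the fixed-point equation of plug-and-play ADMM with loss $\frac\kappa2\|y-x\|^2$, unit penalty, and denoiser $\nabla\bar\varphi$. For $\gamma=0$, the corrected input solves
$$(y-w)/\sigma_s^2-s(w)=0,\qquad \sigma_s^2=t(\kappa-1)/\kappa.$$
This is the DC drift of Shrestha and Fu with the sign of the score reversed. The reversal makes the correction strongly convex for every prior.

The correction does not make the noise Gaussian. Instead, it bounds the squared error of $f(x+W)$ by a *convex* function of $W$ (Lemma 1). The expectation of that function can then be compared with its Gaussian counterpart.

## 4 Risk Analysis

Throughout, $\sigma,\tau>0$ and $\lambda=\sigma/\tau$.

### 4.1 Risk Under an Arbitrary Prior

**Theorem 1.** *Let $\mu$ have finite second moment and let $\tau>\sigma$. Define $f$ by (1) with $Q=\mu$, $t=\tau^2$, $\kappa=\min\{2,1/\lambda\}$ and $\gamma^2=\tau^2-\kappa^2\sigma^2$.*

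*(a) (**Risk**)*
$$\int\sup_{W\in\mathcal C(\sigma)}\mathbb E\|f(x+W)-x\|^2\,d\mu(x)\le\Big(1+\frac{8\sigma^2}{\tau^2-\sigma^2}\Big)\mathrm{mmse}(\mu,\tau).$$

*(b) (**Computation**) If the support of $\mu$ has diameter $M<\infty$, then Algorithm 1 satisfies $\mathbb E\|x_J-f(y)\|^2\le M^2/J$ for every $y$ and $J\ge1$.*

The proof is in Appendix B. Without noise injection, the same argument gives the factor $1+2\lambda/(1-\lambda)$. The AC stage reduces the excess from order $\lambda$ to order $\lambda^2$, which the next theorem shows to be optimal.

### 4.2 Risk Without a Prior

**Definition 1** (Transfer factor). Let $\Gamma^*(\lambda)$ be the infimum of the numbers $\Gamma$ with the following property. For every $d$ and every estimator $g$, there is an estimator $f$ such that
$$\mathbb E\|f(x+W)-x\|^2\le\Gamma R_g(x)\qquad\text{for all }x\in\mathbb R^d,\ W\in\mathcal C(\sigma).$$
By scaling, this quantity depends only on $\lambda$.

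**Theorem 2.** *Let $0<\lambda<1$.*

*(a) (**Upper bound**)*
$$\Gamma^*(\lambda)\le\min\Big\{\frac1{1-\lambda},\ 1+\frac{8\lambda^2}{1-\lambda^2}\Big\},\qquad\limsup_{\lambda\uparrow1}\,(1-\lambda^2)\Gamma^*(\lambda)\le1.$$

*(b) (**Lower bound**)*
$$\Gamma^*(\lambda)\ge\frac1{1-\lambda^2}=1+\frac{\lambda^2}{1-\lambda^2}.$$
*This holds even if $W$ is restricted to centered Gaussian laws with diagonal covariance at most $\sigma^2I$.*

*Consequently, $(1-\lambda^2)\Gamma^*(\lambda)\to1$ as $\lambda\uparrow1$, and $\Gamma^*(\lambda)=\infty$ for $\lambda\ge1$.*

The proof is in Appendix C. Nothing is assumed about $g$. It may be discontinuous, adaptive, or tailored to an arbitrary set of signals.

### 4.3 Risk Without Convex Domination

**Theorem 3.** *Let $\tau>2\sigma$. For every $d$ and every estimator $g$, there is an estimator $f$ such that the following hold for all $x\in\mathbb R^d$ and all $W\in\mathcal S(\sigma)$.*

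*(a) (**Expectation**)*
$$\mathbb E\|f(x+W)-x\|^2\le\frac{\tau}{\tau-2\sigma}R_g(x).$$

*(b) (**Deviation**) For every $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\|f(x+W)-x\|^2\le\frac{\tau+\sigma}{\tau-2\sigma}R_g(x)+\frac{4\sigma\tau^2}{\tau-2\sigma}\log\frac1\eta.$$

The proof is in Appendix D. At $\tau=4\sigma$, the bounds are $2R_g(x)$ and $\frac52R_g(x)+32\sigma^2\log(1/\eta)$. Part (a) has no additive term, so it also transfers exponentially small risks.

**Remark.** Van Handel (2025) proved that $\mathcal S(\sigma)\subset\mathcal C(c\sigma)$ in every dimension, for a universal constant $c$. With Theorem 2, this shows that the best factor for sub-Gaussian noise is $1+\Theta(\lambda^2)$ as $\lambda\to0$. Theorems 1–3 do not use his result.

## 5 Related Works

Lapidoth (1996) showed that Gaussian codebooks with nearest-neighbor decoding keep their rate under non-Gaussian noise of the same power. That result concerns one signal ensemble. Montanari et al. (2018) adapt to an unknown i.i.d. noise law for low-rank matrices. Lou et al. (2024) reduce several known noise laws, including some heavier-tailed than ours, to the Gaussian one. Their reductions are efficient and apply to arbitrary denoisers, but the required Gaussian level grows with the dimension.

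For worst-case rates, the method of pairwise tests (Birgé, 1983) applies to sub-Gaussian noise at the cost of constant factors. Neykov (2023) characterized the Gaussian minimax rate over convex sets. Prasadan & Neykov (2024) treated star-shaped sets with sub-Gaussian noise and corrupted samples. We know of no earlier theorem that transfers arbitrary risk functions or identifies the threshold in Theorem 2.

The closest methods come from aggregation. The Tweedie denoiser is the exponentially weighted aggregate (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008). For $\gamma=0$, our $f$ is the Q-aggregation estimator of Dai et al. (2012), and Lemma 1 is a form of their strong convexity argument. Their bounds contain a relative entropy to the prior. Mourtada et al. (2023) replaced this term by a local complexity. Their bound, combined with the entropy estimates of Kolchinsky & Tracey (2017), gives another route to a Bayesian comparison, with larger constants and an additive term of order $\sigma^2$.

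Using the marginal law of an estimator as a prior goes back to Catoni (2007), and the passage from priors to all signals follows Wald (1950). The step specific to our proof is that the relative entropy cost of imitating $g$ cancels against the Gaussian channel's own information (Lemma 2). The three-stage design comes from Shrestha & Fu (2026), although we use none of their convergence theorems.

## 6 Examples

**Minimax Risks.** For nonempty $\Theta\subset\mathbb R^d$, let $M_G(\Theta,\sigma)$ and $M_{\mathcal S}(\Theta,\sigma)$ be the minimax risks under white Gaussian noise and under unknown noise in $\mathcal S(\sigma)$. Theorem 3 gives
$$M_G(\Theta,\sigma)\le M_{\mathcal S}(\Theta,\sigma)\le2M_G(\Theta,4\sigma).$$
If $\Theta$ is star-shaped, rescaling gives $M_G(\Theta,\tau)\le\lambda^{-2}M_G(\Theta,\sigma)$ for $\tau\ge\sigma$. Taking $\tau=3\sigma$ yields $M_{\mathcal S}(\Theta,\sigma)\le27M_G(\Theta,\sigma)$. For noise in $\mathcal C(\sigma)$, Theorem 2 with $\tau=3\sigma/2$ gives the constant $27/4$.

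**Adaptation.** The estimator $f$ depends on neither $x$ nor the noise law. Hence all oracle inequalities and adaptive bounds satisfied by $R_g$ pass to the same $f$, together with a deviation bound.

**Binary Data.** Suppose $y_i\sim\mathrm{Bernoulli}(x_i)$ independently. Then $y-x\in\mathcal S(1/2)$ by Hoeffding's lemma. Any risk function achievable at Gaussian level $\tau=2$ is therefore achievable from binary data, within a factor of two on $[0,1]^d$.

**Other Losses.** The transfer fails for estimating a single coordinate. Let $S$ be a fair bit and let $X=(\sigma S,X')$. If $S=0$, take $X'=0$ and add $\mathcal N(0,\sigma^2I_d)$ noise to it. If $S=1$, take $X'\sim\mathcal N(0,\sigma^2I_d)$ and add no noise to it. In both cases, add independent $\mathcal N(0,\sigma^2)$ noise to the first coordinate.

The last $d$ observations are then independent of $S$ and of the first observation. So the Bayes risk for $\sigma S$ is positive and does not depend on $d$. Under white Gaussian noise of any fixed level, the energy of those $d$ observations identifies $S$, and the risk tends to zero as $d\to\infty$.

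## 7 Conclusion

Under squared Euclidean loss, every risk function achievable with white Gaussian noise is achievable with unknown sub-Gaussian noise, up to explicit constants in level and risk. For convex-dominated noise, any positive margin in noise level suffices, and a margin is necessary.

**Limitations.** We determine $\Gamma^*(\lambda)-1$ only within a factor of eight, except in the limit $\lambda\uparrow1$. For sub-Gaussian noise, the critical ratio $\tau/\sigma$ lies in $[1,2]$, and its value remains open. Algorithm 1 assumes an exact score. The estimators in Theorems 2 and 3 come from a compactness argument, so computational efficiency of $g$ need not pass to $f$.

## A Preliminaries

### A.1 Notation

Norms are Euclidean, logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. For a signal $x$, write $e=f(x+W)-x$ and
$$B_x(v)=\bar\varphi(x+v)-\langle x,v\rangle-\tfrac12\|x\|^2.$$
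This function is convex, with $\nabla B_x(v)=\nabla\bar\varphi(x+v)-x$. When $\gamma=0$, it equals
$$B_{x,t}(v):=t\log\int\exp\Big(\frac{\langle c-x,v\rangle-\|c-x\|^2/2}{t}\Big)dQ(c).\tag{3}$$
The convex function $\varphi$ lies between an affine function and $\|\cdot\|^2/2$. Its gradient therefore grows at most linearly, which justifies the expectations and the differentiation under the expectation used below.

### A.2 Supporting Lemmas

**Lemma 1** (Convex bound on the error). *The map $f$ in (1) is $\kappa/(\kappa-1)$-Lipschitz. Suppose $b\in\mathbb R^d$ and $a\in\mathbb R$ satisfy $B_x(v)\ge\langle b,v\rangle-a$ for all $v$. Then, for every realization of $W$,*
$$(\kappa-1)\langle e,e-b\rangle\le B_x(\kappa W)-\langle b,\kappa W\rangle+a.\tag{4}$$

*Proof.* The optimality condition in (1) is $w(y)+(\kappa-1)f(y)=\kappa y$. Monotonicity of $\nabla\bar\varphi$ gives $\langle f(y)-f(y'),w(y)-w(y')\rangle\ge0$. Hence
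$$(\kappa-1)\|f(y)-f(y')\|^2\le\kappa\langle f(y)-f(y'),y-y'\rangle,$$
which proves the Lipschitz bound.

Put $v=w(x+W)-x=\kappa W-(\kappa-1)e$, so that $\nabla B_x(v)=e$. Convexity and the hypothesis give
$$B_x(\kappa W)\ge B_x(v)+(\kappa-1)\|e\|^2\ge\langle b,\kappa W\rangle-(\kappa-1)\langle b,e\rangle-a+(\kappa-1)\|e\|^2.$$
This is (4). ∎

**Lemma 2** (Cancellation of information). *Let $\mu$ be finitely supported on $\{R_g<\infty\}$. Let $Q_x$ be the law of $g(x+\tau Z)$, and use $Q=\sum_x\mu(x)Q_x$ in (3). Write $N_x=\mathcal N(x,\tau^2I)$ and*
$$b(x)=\mathbb Eg(x+\tau Z)-x,\qquad K(x)=\mathrm{KL}(Q_x\|Q),\qquad H(x)=\mathrm{KL}(N_x\|Q*N_0).$$
*These quantities are finite on the support of $\mu$, where the following hold.*

*(i) $\|b(x)\|^2\le R_g(x)$, and $B_{x,t}(v)\ge\langle b(x),v\rangle-\frac12R_g(x)-tK(x)$ for all $v$ and $t>0$.*

*(ii) $B_{x,\tau^2}(0)\le\mathbb EB_{x,\tau^2}(\tau Z)=-\tau^2H(x)$.*

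*(iii) The difference $\Delta=K-H$ satisfies $\sum_x\mu(x)\Delta(x)\le0$.*

*Proof.* We have $K(x)\le\log(1/\mu(x))$. The first claim of (i) is Jensen's inequality. For the second, apply the Donsker–Varadhan inequality
$$\log\int e^\psi\,dQ\ge\int\psi\,dQ_x-\mathrm{KL}(Q_x\|Q)$$
to the exponent in (3).

The density of $Q*N_0$ with respect to $N_x$, evaluated at $x+v$, is $\exp(B_{x,\tau^2}(v)/\tau^2)$. This gives the equality in (ii). The inequality is Jensen's, and it shows that $H(x)<\infty$.

Data processing gives $K(x)\le\mathrm{KL}(N_x\|\mu*N_0)$. Also,
$$\sum_x\mu(x)H(x)=\sum_x\mu(x)\,\mathrm{KL}(N_x\|\mu*N_0)+\mathrm{KL}(\mu*N_0\|Q*N_0).$$
The last term is nonnegative, so (iii) follows. ∎

**Lemma 3** (From priors to all signals). *Let $\mathcal F$ be the set of $L$-Lipschitz maps $\mathbb R^d\to\mathbb R^d$. Let $\mathcal J$ be a family of functionals on $\mathcal F$, each of the form*
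$$\mathbb E\|f(x+W)-x\|^2-r\qquad\text{or}\qquad\theta^{-1}\log\mathbb Ee^{\theta\|f(x+W)-x\|^2}-r,$$
*with its own $x$, $W$, $r\in\mathbb R$ and $\theta>0$. Assume that some member has $W=0$. Assume also that for all $J_1,\dots,J_n\in\mathcal J$ and all positive weights $p_i$ summing to one, some $f\in\mathcal F$ satisfies $\sum_ip_iJ_i(f)\le0$. Then some $f\in\mathcal F$ satisfies $J(f)\le0$ for every $J\in\mathcal J$.*

*Proof.* Give $\mathcal F$ the metrizable topology of locally uniform convergence. Each $J$ is convex and bounded below, and it is lower semicontinuous by Fatou's lemma.

Fix $J_1,\dots,J_n$ and $\varepsilon>0$. The set
$$U=\{u\in\mathbb R^n:\text{ some }f\in\mathcal F\text{ has }J_i(f)<u_i\text{ for all }i\}$$
is nonempty, open, convex, and closed under increasing coordinates. Suppose $(\varepsilon,\dots,\varepsilon)\notin U$. Separation gives a probability vector $p$ such that $\sum_ip_iJ_i(f)\ge\varepsilon$ whenever all $J_i(f)$ are finite. Mix $p$ with a sufficiently small multiple of the uniform vector. Since the $J_i$ are bounded below, the resulting positive weights make the sum positive on all of $\mathcal F$. This contradicts the hypothesis.

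Thus the closed sets $\{J\le\varepsilon\}$, for $J\in\mathcal J$ and $\varepsilon>0$, have the finite intersection property. For a member with $W=0$, such a set bounds $f$ at one point, so it is compact by the Arzelà–Ascoli theorem. The intersection of all these sets is therefore nonempty. ∎

## B Proof of Theorem 1

**Part (a).** Fix $x$ and let $G=\kappa\sigma Z$. Averaging the tangent planes of $B_x$ at $G$ gives $B_x(v)\ge\langle b,v\rangle-a$, where
$$b=\mathbb E\nabla B_x(G)=\mathbb ED(x+\tau Z)-x,\qquad a=\mathbb E\langle\nabla B_x(G),G\rangle-\mathbb EB_x(G).$$
For $W\in\mathcal C(\sigma)$, we have $\mathbb EW=0$ and $\mathbb EB_x(\kappa W)\le\mathbb EB_x(G)$. Taking expectations in (4) gives
$$(\kappa-1)\mathbb E\langle e,e-b\rangle\le\mathbb E\langle\nabla B_x(G),G\rangle=\mathbb E\langle D(x+G+\gamma Z')-x,\,G\rangle,$$
where $Z'$ is an independent copy of $Z$.

The vector $V=G+\gamma Z'$ has law $\mathcal N(0,\tau^2I)$, and $\mathbb E[G\mid V]=\kappa^2\lambda^2V$. The right side therefore equals $\kappa^2\lambda^2h(x)$, where
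$$h(x)=\mathbb E\langle D(x+\tau Z)-x,\tau Z\rangle.$$
Since $2\langle e,e-b\rangle\ge\|e\|^2-\|b\|^2$, we obtain
$$\sup_{W\in\mathcal C(\sigma)}\mathbb E\|e\|^2\le\|b\|^2+\frac{2\kappa^2\lambda^2}{\kappa-1}h(x).$$

Let $X\sim\mu$, $Y=X+\tau Z$ and $m=\mathrm{mmse}(\mu,\tau)$. Jensen's inequality gives $\int\|b\|^2d\mu\le m$. Because $D(Y)=\mathbb E[X\mid Y]$,
$$\int h\,d\mu=m+\mathbb E\langle D(Y)-X,\,Y-D(Y)\rangle=m.$$
If $\lambda\le1/2$, the coefficient of $h$ is $8\lambda^2$. Otherwise it is $2\lambda/(1-\lambda)\le6\lambda^2/(1-\lambda^2)$. Both are at most $8\lambda^2/(1-\lambda^2)$.

**Part (b).** The map $F(x)=x-\nabla\bar\varphi(\kappa y-(\kappa-1)x)$ vanishes at $f(y)$. By convexity of $\bar\varphi$,
$$\langle F(x),x-f(y)\rangle\ge\|x-f(y)\|^2.$$
Moreover, $\mathbb E[x_j-D(w_j)\mid x_j]=F(x_j)$. The points $f(y)$, $D(w_j)$, and $x_j$ for $j\ge1$ lie in the closed convex hull of the support of $\mu$.

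Hence $\varepsilon_j=\mathbb E\|x_j-f(y)\|^2$ satisfies $\varepsilon_1\le M^2$ and, for $j\ge1$,
$$\varepsilon_{j+1}\le\frac{j-1}{j+1}\varepsilon_j+\frac{M^2}{(j+1)^2}.$$
Induction gives $\varepsilon_j\le M^2/j$. ∎

## C Proof of Theorem 2

### C.1 Upper bound

Signals with $R_g(x)=\infty$ impose no constraint, and we may assume that some signal has finite risk. We apply Lemma 3 to the functionals $\mathbb E\|e\|^2-\Gamma R_g(x)$, over all $x$ with finite risk and all $W\in\mathcal C(\sigma)$. Given pairs $(x_i,W_i)$ and positive weights $p_i$, let $\mu=\sum_ip_i\delta_{x_i}$.

Since $\mathrm{mmse}(\mu,\tau)\le\sum_ip_iR_g(x_i)$, Theorem 1 verifies the hypothesis of Lemma 3 for $\Gamma=1+8\lambda^2/(1-\lambda^2)$. The Lipschitz constant from Lemma 1 does not depend on $\mu$.

For the other bounds, use $Q$ from Lemma 2, with $t=\tau^2$, $\gamma=0$ and $\kappa=1/\lambda$. Then $\kappa W\in\mathcal C(\tau)$. For $x$ in the support of $\mu$, Lemma 1 and Lemma 2(i)–(ii) give
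$$(\kappa-1)\mathbb E\langle e,e-b(x)\rangle\le\tfrac12R_g(x)+\tau^2\Delta(x).$$
For $\alpha\in(0,1]$, we have $2\langle e,e-b(x)\rangle\ge(2-\alpha)\|e\|^2-R_g(x)/\alpha$. Therefore
$$\mathbb E\|e\|^2\le\Gamma_\alpha R_g(x)+\frac{2\tau^2\Delta(x)}{(\kappa-1)(2-\alpha)},\qquad\Gamma_\alpha=\frac1{2-\alpha}\Big(\frac1\alpha+\frac\lambda{1-\lambda}\Big).$$
The term containing $\Delta$ has nonpositive $\mu$-average by Lemma 2(iii). Lemma 3 now gives $\Gamma^*(\lambda)\le\Gamma_\alpha$.

The choice $\alpha=1$ gives $1/(1-\lambda)$. The choice $\alpha=\sqrt{1-\lambda}$ gives
$$(1-\lambda^2)\Gamma_\alpha=\frac{(1+\lambda)(\lambda+\sqrt{1-\lambda})}{2-\sqrt{1-\lambda}}\longrightarrow1\qquad(\lambda\uparrow1).\qquad∎$$

### C.2 Lower bound

**Construction.** Split $\mathbb R^{nN}$ into $N$ blocks of length $n$. Choose a block index $T$ uniformly. Let $X_T\sim\mathcal N(0,vI_n)$, and set all other blocks of $X$ to zero. Let $W_T=0$, and let the other blocks of $W$ be independent $\mathcal N(0,\sigma^2I_n)$ vectors. Almost surely $X$ determines $T$. Thus, given $X$, the noise is centered Gaussian with diagonal covariance at most $\sigma^2I$.

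Compare the observed signal block with an observed empty block. Their relative entropies per coordinate, under $W$ and under $\tau Z$, are
$$k_W=\tfrac12\Big(\frac v{\sigma^2}-1-\log\frac v{\sigma^2}\Big),\qquad k_G=\tfrac12\Big(\frac v{\tau^2}-\log\Big(1+\frac v{\tau^2}\Big)\Big).$$
At $v_*=\sigma^2/(1-\lambda^2)$, the difference $k_G-k_W$ vanishes, and its derivative in $v$ is $-1/(2(v_*+\tau^2))$. So $k_W<k_G$ for $v$ slightly below $v_*$.

Fix such a $v$ and numbers $k_W<\rho_1<\rho<\rho_2<k_G$. Set $N=\lceil e^{n\rho}\rceil$ and let $n\to\infty$.

**Risk under Gaussian noise.** Let $Y=X+\tau Z$. Let $\Lambda$ be the likelihood ratio of $\mathcal N(0,(v+\tau^2)I_n)$ to $\mathcal N(0,\tau^2I_n)$. On block $j$, define
$$g(Y)_j=\frac v{v+\tau^2}\,Y_j\,\mathbf 1\{\Lambda(Y_j)\ge e^{n\rho_2}\}.$$
The indicator is at most $e^{-n\rho_2}\Lambda(Y_j)$. Hence the empty blocks contribute at most $Ne^{-n\rho_2}\,n(v+\tau^2)=o(1)$ to the risk.

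On block $T$, the indicator equals one with probability tending to one, by the law of large numbers. Orthogonality of the posterior mean and the Cauchy–Schwarz inequality then give
$$\mathbb ER_g(X)=n\,\frac{v\tau^2}{v+\tau^2}+o(n).\tag{5}$$

**Risk under $W$.** Now let $Y=X+W$. Let $L_j$ be the likelihood ratio of $\mathcal N(0,vI_n)$ to $\mathcal N(0,\sigma^2I_n)$, evaluated at $Y_j$. The posterior probability of $T=j$ is $\pi_j=L_j/\sum_lL_l$, and $\mathbb E[X_j\mid Y]=\pi_jY_j$.

Write $\mathbb E_0$ for expectation when all blocks are independent $\mathcal N(0,\sigma^2I_n)$ vectors. Then
$$\mathbb E\big[\pi_T\mathbf 1\{L_T\le e^{n\rho_1}\}\big]=\frac1N\,\mathbb E_0\sum_jL_j\pi_j\mathbf 1\{L_j\le e^{n\rho_1}\}\le\frac{e^{n\rho_1}}N\longrightarrow0.$$
Also $\mathbb P(L_T>e^{n\rho_1})\to0$, by the law of large numbers. Hence $\pi_T\to0$ in probability. Since $\|Y_T\|^2/n\to v$ in probability, every estimator $f$ satisfies
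$$\mathbb E\|f(Y)-X\|^2\ge\mathbb E\big\|\mathbb E[X\mid Y]-X\big\|^2\ge\mathbb E\big[(1-\pi_T)^2\|Y_T\|^2\big]\ge nv-o(n).\tag{6}$$

Average the inequality in Definition 1 over $X$. Equations (5) and (6) give $\Gamma^*(\lambda)\ge1+v/\tau^2$. Letting $v\uparrow v_*$ proves $\Gamma^*(\lambda)\ge1/(1-\lambda^2)$.

Finally, $\mathcal C(\sigma)$ increases with $\sigma$, so $\Gamma^*$ is nondecreasing. It is therefore infinite for $\lambda\ge1$. ∎

## D Proof of Theorem 3

As before, it suffices to treat signals with finite Gaussian risk. Take $\mu$ and $Q$ as in Lemma 2, and define $f$ with
$$t=\tau^2/2,\qquad\gamma=0,\qquad\kappa=\tau/(2\sigma)>1.$$
Fix $x$ in the support of $\mu$ and $W\in\mathcal S(\sigma)$. Write $R,b,K,H,\Delta$ for the values of $R_g,b,K,H,\Delta$ at $x$.

Sub-Gaussianity gives, for every $u$,
$$\mathbb Ee^{\langle u,\kappa W\rangle/t}\le e^{\|u\|^2/(2\tau^2)}.\tag{7}$$
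By (3), Tonelli's theorem and Lemma 2(ii),
$$\mathbb Ee^{B_{x,t}(\kappa W)/t}\le\int e^{-\|c-x\|^2/(2\tau^2)}dQ(c)=e^{B_{x,\tau^2}(0)/\tau^2}\le e^{-H}.\tag{8}$$
Lemma 1 and Lemma 2(i) give the pointwise bound
$$\frac{\kappa-1}2\big(\|e\|^2-R\big)\le B_{x,t}(\kappa W)-\langle b,\kappa W\rangle+\frac R2+tK.\tag{9}$$

**Expectation.** By (8) and Jensen's inequality, $\mathbb EB_{x,t}(\kappa W)\le-tH$. Taking expectations in (9) gives
$$\mathbb E\|e\|^2-\frac\tau{\tau-2\sigma}R\le\frac{2t}{\kappa-1}\Delta.\tag{10}$$

**Exponential moment.** Put $\theta=(\kappa-1)/(4t)=(\tau-2\sigma)/(4\sigma\tau^2)$. Divide (9) by $2t$, exponentiate, and apply the Cauchy–Schwarz inequality. Using (7), (8) and $\|b\|^2\le R$, we obtain
$$\log\mathbb Ee^{\theta(\|e\|^2-R)}\le-\frac H2+\frac R{8t}+\frac R{4t}+\frac K2=\frac{3R}{8t}+\frac\Delta2.$$
Since $1+3/(2(\kappa-1))=(\tau+\sigma)/(\tau-2\sigma)$, this becomes
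$$\theta^{-1}\log\mathbb Ee^{\theta\|e\|^2}-\frac{\tau+\sigma}{\tau-2\sigma}R\le\frac{2t}{\kappa-1}\Delta.\tag{11}$$

**All signals.** Let $\mathcal J$ consist of the left sides of (10) and (11), viewed as functionals of $f$, over all $x$ with finite risk and all $W\in\mathcal S(\sigma)$. Given finitely many members with signals $x_i$ and positive weights $p_i$, take $\mu=\sum_ip_i\delta_{x_i}$. The right sides of (10) and (11) coincide, and their $\mu$-average is nonpositive by Lemma 2(iii).

Lemma 3, with $L=\kappa/(\kappa-1)$, therefore gives one estimator for which every member of $\mathcal J$ is nonpositive. The members from (10) give part (a). Those from (11), together with Markov's inequality, give part (b). ∎
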